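# A Short Proof of the Complexity Bound for Accelerated Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short self-contained proof of the theorem of Nesterov and Spokoiny on accelerated gradient-free minimization of smooth convex functions. It yields the expected rate $O(n^2/k^2)$ after $k$ iterations in dimension $n$, and a linear rate under strong convexity. The Gaussian estimates come from one integration by parts, and acceleration comes from one substitution into an inequality for a single random step. The same argument covers convex and strongly convex functions, with either finite differences or directional derivatives. The method and its rates are unchanged, and the two error terms become two and three times smaller.

**Keywords** Convex optimization · Derivative-free methods · Fast gradient methods · Complexity bounds

**Mathematics Subject Classification** 90C25 · 90C56 · 68Q25

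## 1 Introduction

### 1.1 Motivation

Suppose that we have to solve the problem

$$f^*=\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is convex, its gradient is Lipschitz continuous with constant $L$, and only its values are available. Nesterov and Spokoiny [7] showed that the fast gradient method can be run with one finite difference per iteration, taken with step $\mu$ along a Gaussian direction. The price is a factor $O(n)$ in the number of iterations (see Section 15 of [4] for later developments). Their main result, Theorem 9 in [7], is the estimate

$$E f(x_k)-f^*\le \psi_k\Big[f(x_0)-f^*+\tfrac{\gamma_0}{2}\|x_0-x^*\|^2\Big]+\mu^2L\Big(n+\tfrac{3(n+8)}{16}C_k\Big), \tag{2}$$

where $x_k$ is generated by method (14) below, and $\psi_k$, $C_k$ satisfy the bounds (16).

Much of the original proof lies in preparatory statements. Gaussian moments are estimated twice, each time by changing the variance and optimizing over it (Lemma 1 and Theorem 3 in [7]). The mean of the oracle is found by a change of variables and differentiation under the integral. Its second moment is bounded by exchanging $f$ for its smoothing at both ends of the finite difference (Lemma 5 in [7], whose proof is credited there to P. Dvurechensky). A potential function is then expanded along the recursions of the method.

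Later works analyze acceleration for general oracles whose noise is proportional to the gradient. The closest is that of Vaswani, Bach and Schmidt [9], which also admits additive noise. Other schemes are studied in [5, 10]. These results take the bound on the second moment as a hypothesis, so the Gaussian part of the work must still be added to them. Moreover, [5, 9] treat convex and strongly convex functions in separate theorems, with different parameter rules.

We shorten both parts of the proof of (2).

- *The oracle.* Viewed as a function of the direction $u$, the finite difference at $y$ has gradient $\nabla f(y+\mu u)$. Integration by parts therefore gives the mean of the oracle at once, for all $\mu\ge0$. The same formula gives every moment we need exactly. No inequalities for Gaussian moments and no differentiation of integrals remain, and the smoothed function does not enter the estimate of the second moment.
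- *The acceleration.* Randomness is confined to one inequality for two arbitrary points $y$ and $z$, which contains none of the variable coefficients of the method. For a suitable $z$, its left-hand side is the next value of the potential. The recursion for the potential then takes three lines.

The method, the smoothing and the potential are those of [7], and the individual tools are known. The integration formula is Stein's identity [8]. Exact Gaussian moments, and the bound $\mu Ln^{1/2}$ on the bias, are used by Berahas et al. [2]. Testing a one-step inequality at a convex combination of the iterate and the solution comes from the analysis of deterministic proximal methods [1, 3]. The last estimate of $\psi_k$ is a condensed form of Lemma 2.2.4 in [6]. Our contribution is the short complete argument obtained by combining them. None of these results is used without proof.

### 1.2 Contents

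Section 2 contains the integration formula and two properties of Gaussian averages, with proofs in the Appendix. In Sect. 3, we bound the oracle and analyze a single random step. In Sect. 4, we prove the main theorem.

### 1.3 Notation

The setting of [7] is an $n$-dimensional space, $n\ge2$, with norm $\langle Bx,x\rangle^{1/2}$ and Gaussian directions of covariance $B^{-1}$. In a $B$-orthonormal basis and its dual basis, $B$ is the identity matrix. Hence, without loss of generality, we work in $R^n$ with the standard Euclidean norm and a standard Gaussian vector $u$. We write $E_u$ for the expectation in $u$, and $E$ for the full expectation.

Throughout, $x^*$ is a solution of (1), the gradient of $f$ is Lipschitz continuous with constant $L>0$, and $f$ has convexity parameter $\tau\in[0,L]$. Thus,

$$\tfrac{\tau}{2}\|z-y\|^2\le f(z)-f(y)-\langle\nabla f(y),z-y\rangle\le\tfrac L2\|z-y\|^2,\qquad y,z\in R^n. \tag{3}$$

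We put $\kappa=\tau/L$ and $1/0=+\infty$. Every random quantity below is bounded by a polynomial in the norms of finitely many Gaussian vectors, so all expectations are finite.

## 2 Gaussian Averaging

**Lemma 1** *Let $\varphi$ be continuously differentiable, with $\varphi$ and $\nabla\varphi$ of polynomial growth. Then*

$$E_u(\varphi(u)u)=E_u(\nabla\varphi(u)). \tag{4}$$

*For any homogeneous polynomial $q$ of degree $d$,*

$$E_u\big(q(u)\|u\|^2\big)=(n+d)\,E_u(q(u)). \tag{5}$$

Taking $q=1,\ \|u\|^2,\ \|u\|^4$ and $\langle s,u\rangle^2$ with $s\in R^n$, we get

$$E_u\|u\|^2=n,\qquad E_u\|u\|^6=n(n+2)(n+4),\qquad E_u\big(\langle s,u\rangle^2\|u\|^2\big)=(n+2)\|s\|^2. \tag{6}$$

Fix $\mu\ge0$. Define the averaged function, the averaged gradient, and the corresponding affine model:

$$f_\mu(y)=E_uf(y+\mu u),\qquad p(y)=E_u\nabla f(y+\mu u),\qquad \ell_y(z)=f_\mu(y)+\langle p(y),z-y\rangle. \tag{7}$$

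**Lemma 2** *For all $y,z\in R^n$,*

$$\tfrac\tau2\|z-y\|^2\le f_\mu(z)-\ell_y(z)\le\tfrac L2\|z-y\|^2, \tag{8}$$

$$0\le f_\mu(y)-f(y)\le\tfrac n2\mu^2L. \tag{9}$$

## 3 Random Oracle and a Single Step

At a point $y$, the oracle draws $u$ and returns

$$g_\mu(y)=\Delta(u)\,u,\qquad \Delta(u)=\begin{cases}\frac1\mu\,[f(y+\mu u)-f(y)],&\mu>0,\\[2pt] \langle\nabla f(y),u\rangle,&\mu=0.\end{cases} \tag{10}$$

In this section, $y\in R^n$ is arbitrary and fixed, and we write $g=g_\mu(y)$, $p=p(y)$.

**Lemma 3** *We have*

$$E_u(g)=p,\qquad E_u\|g\|^2\le(n+2)\big(2\|p\|^2+n(n+8)\mu^2L^2\big). \tag{11}$$

*Proof* Since $\nabla\Delta(u)=\nabla f(y+\mu u)$, the first relation is (4). For the second, put $b=\nabla f(y)-p$. By Jensen's inequality,

$$\|b\|^2\le E_u\|\nabla f(y)-\nabla f(y+\mu u)\|^2\le n\mu^2L^2.$$

By (3), $\Delta(u)=\langle p,u\rangle+\langle b,u\rangle+r$ with $|r|\le\frac12\mu L\|u\|^2$. Hence,

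$$\Delta^2(u)\le2\langle p,u\rangle^2+4\langle b,u\rangle^2+\mu^2L^2\|u\|^4.$$

Multiplying by $\|u\|^2$ and taking the expectation, we obtain

$$E_u\|g\|^2\overset{(6)}{\le}(n+2)\big(2\|p\|^2+4n\mu^2L^2+n(n+4)\mu^2L^2\big).\qquad\square$$

The method uses two step sizes,

$$h=\frac1{4(n+4)L},\qquad \frac1{16(n+4)^2L}\le\theta\le\frac1{16(n+1)^2L}. \tag{12}$$

We allow an interval for $\theta$ because its right endpoint is printed in the definition of the method in [7], while its left endpoint is used in the proof there. Thus, both versions are covered. Denote $\xi=\frac{n+8}{16}\mu^2L$.

**Lemma 4** *For any $z\in R^n$,*

$$E_u\Big(f_\mu(y-hg)+\tfrac1{2\theta}\|y-\theta g-z\|^2\Big)\le\ell_y(z)+\tfrac1{2\theta}\|y-z\|^2+\xi. \tag{13}$$

*Proof* We have

$$\begin{aligned}f_\mu(y-hg)&\overset{(8)}{\le}f_\mu(y)-h\langle p,g\rangle+\tfrac{Lh^2}2\|g\|^2,\\ \tfrac1{2\theta}\|y-\theta g-z\|^2&=\tfrac1{2\theta}\|y-z\|^2+\langle g,z-y\rangle+\tfrac\theta2\|g\|^2.\end{aligned}$$

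Add these relations and apply (11). This gives (13) with $\xi$ replaced by

$$\big[(n+2)(Lh^2+\theta)-h\big]\|p\|^2+\tfrac{Lh^2+\theta}2\,n(n+2)(n+8)\mu^2L^2.$$

The first term is nonpositive. Indeed, $(n+2)Lh^2\le\frac14h$, and $(n+2)\theta\le\frac34h$ because $(n+2)(n+4)\le3(n+1)^2$ for $n\ge2$. The second term is at most $\xi$, since $Lh^2\le\theta$ and $n(n+2)\theta\le\frac1{16L}$. $\square$

## 4 Accelerated Random Search

Here is scheme (60) of [7].

$$\boxed{\begin{array}{l}\textbf{Method }\mathcal{FG}_\mu.\ \text{ Input: }x_0=v_0\in R^n\text{ and }\gamma_0>0\text{ with }\gamma_0\ge\tau.\\[4pt] \textbf{Iteration }k\ge0.\\[2pt] \text{a) Find }\alpha_k>0\text{ and }\gamma_{k+1}\text{ from }\ \alpha_k^2/\theta=(1-\alpha_k)\gamma_k+\alpha_k\tau=\gamma_{k+1}.\\[2pt] \text{b) Put }\lambda_k=\frac{\alpha_k\tau}{\gamma_{k+1}},\quad\beta_k=\frac{\alpha_k\gamma_k}{\gamma_k+\alpha_k\tau},\quad y_k=(1-\beta_k)x_k+\beta_kv_k.\\[2pt] \text{c) Draw a new independent }u_k\text{ and form }g_k=g_\mu(y_k).\\[2pt] \text{d) Put }x_{k+1}=y_k-hg_k,\quad v_{k+1}=(1-\lambda_k)v_k+\lambda_ky_k-\frac\theta{\alpha_k}g_k.\end{array}} \tag{14}$$

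All scalar coefficients are deterministic. If $\gamma_k>0$, the quadratic $\alpha^2/\theta-(1-\alpha)\gamma_k-\alpha\tau$ is negative at $0$ and positive at $1$. Hence, $\alpha_k$ is unique, $\alpha_k\in(0,1)$, and $\gamma_{k+1}>0$. Define

$$\psi_0=1,\quad\psi_{k+1}=(1-\alpha_k)\psi_k,\qquad C_0=0,\quad C_{k+1}=(1-\alpha_k)C_k+1.$$

**Theorem 1** *For any $\mu\ge0$ and $k\ge0$, method (14) with step sizes (12) satisfies*

$$Ef(x_k)-f^*\le\psi_k\Big[f(x_0)-f^*+\tfrac{\gamma_0}2\|x_0-x^*\|^2\Big]+\mu^2L\Big(\tfrac n2+\tfrac{n+8}{16}C_k\Big), \tag{15}$$

*where*

$$\psi_k\le\min\left\{\Big(1-\tfrac{\kappa^{1/2}}{4(n+4)}\Big)^k,\ \Big(1+\tfrac k{8(n+4)}\sqrt{\tfrac{\gamma_0}L}\Big)^{-2}\right\},\qquad C_k\le\min\Big\{k,\ \tfrac{4(n+4)}{\kappa^{1/2}}\Big\}. \tag{16}$$

*In particular, (2) holds.*

*Proof* Let $V_k=f_\mu(x_k)+\frac{\gamma_k}2\|v_k-x^*\|^2$. Fix $u_0,\dots,u_{k-1}$, write $\alpha=\alpha_k$, $y=y_k$, and put

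$$w=(1-\lambda_k)v_k+\lambda_ky=\frac{(1-\alpha)\gamma_kv_k+\alpha\tau y}{\gamma_{k+1}}. \tag{17}$$

Since $\gamma_k+\alpha\tau=\gamma_{k+1}+\alpha\gamma_k$, Step b) says that $\gamma_{k+1}(y-x_k)+\alpha\gamma_k(y-v_k)=0$. Multiplying by $(1-\alpha)/\gamma_{k+1}$, we get $(1-\alpha)(y-x_k)+\alpha(y-w)=0$, that is, $y=(1-\alpha)x_k+\alpha w$.

Now choose $z=(1-\alpha)x_k+\alpha x^*$. Then

$$y-z=\alpha(w-x^*),\qquad y-\theta g_k-z=\alpha(v_{k+1}-x^*).$$

As $\alpha^2/\theta=\gamma_{k+1}$, the left-hand side of (13) is exactly $E_{u_k}(V_{k+1})$. The function $\ell_y$ is affine and the squared norm is convex. Therefore,

$$\begin{aligned}E_{u_k}(V_{k+1})&\overset{(13)}{\le}\ell_y(z)+\tfrac{\gamma_{k+1}}2\|w-x^*\|^2+\xi\\ &\overset{(17)}{\le}(1-\alpha)\Big[\ell_y(x_k)+\tfrac{\gamma_k}2\|v_k-x^*\|^2\Big]+\alpha\Big[\ell_y(x^*)+\tfrac\tau2\|y-x^*\|^2\Big]+\xi\\ &\overset{(8)}{\le}(1-\alpha)V_k+\alpha f_\mu(x^*)+\xi.\end{aligned}$$

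Taking full expectations and iterating, we obtain

$$Ef(x_k)\overset{(9)}{\le}EV_k\le\psi_kV_0+(1-\psi_k)f_\mu(x^*)+\xi C_k.$$

The upper bound in (9), applied at $x_0$ and $x^*$, gives (15).

To prove (16), note that $\gamma_{k+1}-\tau=(1-\alpha_k)(\gamma_k-\tau)$. Hence, $\gamma_k=\psi_k\gamma_0+(1-\psi_k)\tau$, and

$$\alpha_k^2=\theta\gamma_{k+1}\ge\theta\max\{\tau,\ \gamma_0\psi_{k+1}\}.$$

With $\omega=\sqrt{\theta\tau}$, the first entry of the maximum gives $\psi_k\le(1-\omega)^k$ and $C_k\le\sum_{i=0}^{k-1}(1-\omega)^i\le\min\{k,1/\omega\}$. The second gives

$$\frac1{\sqrt{\psi_{k+1}}}-\frac1{\sqrt{\psi_k}}=\frac{1-\sqrt{1-\alpha_k}}{\sqrt{\psi_{k+1}}}\ge\frac{\alpha_k}{2\sqrt{\psi_{k+1}}}\ge\tfrac12\sqrt{\theta\gamma_0},$$

so that $\psi_k\le(1+\frac k2\sqrt{\theta\gamma_0})^{-2}$. Substituting the lower bound for $\theta$ from (12) yields (16). $\square$

Let us read off the complexity of the method. Take $\gamma_0=L$, and let $\|x_0-x^*\|\le R$. By (3), the bracket in (15) is at most $LR^2$. Thus, for $k\ge1$,

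$$Ef(x_k)-f^*\le\frac{64(n+4)^2LR^2}{k^2}+\mu^2L\Big(\frac n2+\frac{(n+8)k}{16}\Big).$$

Accuracy $\epsilon\le LR^2$ is therefore reached in $O(nL^{1/2}R\,\epsilon^{-1/2})$ iterations, provided that $\mu$ is at most a small absolute constant times $\epsilon^{3/4}/(nL^{3/4}R^{1/2})$. These are the estimates (63) and (64) of [7].

## Appendix: Proofs for Sect. 2

*Proof of Lemma 1* The standard Gaussian density $\rho$ satisfies $\nabla\rho(u)=-\rho(u)u$. Integration by parts in each coordinate gives (4), the boundary terms being zero by polynomial growth. Apply the $i$th coordinate of (4) to $\varphi(u)=q(u)u^{(i)}$ and sum over $i$:

$$E_u\big(q(u)\|u\|^2\big)=E_u\big(nq(u)+\langle\nabla q(u),u\rangle\big).$$

By Euler's identity, $\langle\nabla q(u),u\rangle=d\,q(u)$, which proves (5). $\square$

*Proof of Lemma 2* Inequality (8) is the expectation of (3) written for the pair $(y+\mu u,\ z+\mu u)$. Inequality (9) follows in the same way from the pair $(y,\ y+\mu u)$, since $E_u(u)=0$ and $E_u\|u\|^2=n$. $\square$

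## References

1. A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sciences, 2 (2009), pp. 183–202.
2. A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, *A theoretical and empirical comparison of gradient approximations in derivative-free optimization*, Found. Comput. Math., 22 (2022), pp. 507–560.
3. A. Chambolle and T. Pock, *An introduction to continuous optimization for imaging*, Acta Numerica, 25 (2016), pp. 161–319.
4. A. V. Gasnikov et al., *How to look inside the black box: a survey of Yu. E. Nesterov's contributions*, arXiv:2611.07114 (2026).
5. K. Gupta, J. W. Siegel, and S. Wojtowytsch, *Nesterov acceleration despite very noisy gradients*, in NeurIPS, 2024; arXiv:2302.05515.
6. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
7. Yu. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017), pp. 527–566.
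8. C. Stein, *Estimation of the mean of a multivariate normal distribution*, Annals of Statistics, 9 (1981), pp. 1135–1151.
9. S. Vaswani, F. Bach, and M. Schmidt, *Fast and faster convergence of SGD for over-parameterized models (and an accelerated perceptron)*, in AISTATS, 2019; arXiv:1810.07288.
10. Y. Yu, L. Chen, and M. Feng, *SHANG++: robust stochastic acceleration under multiplicative noise*, arXiv:2603.09355 (2026).
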